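# ODE PARAMETER IDENTIFICATION WITH HIDDEN COMPONENTS: A POLYNOMIAL-TIME APPROACH FOR WELL-CONDITIONED QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the whole state is observed, matching methods identify a polynomial Ordinary Differential Equation (ODE) by linear regression. When some components are hidden, the problem is nonconvex. We give a polynomial-time identification algorithm for quadratic ODEs in which a small constant fraction of the components may be hidden. It needs no ODE solver, initial guess, sparsity or model for the distribution of the states. It assumes that the cubic polynomials of the full state are well conditioned on the data, that the hidden components have large leverage on the observed velocities compared with their curvature, and that the interpolation error is small. It then recovers the number of hidden components, their values and the whole vector field, up to an affine change of hidden variables. The observed equations are recovered with the worst-case accuracy of the fully observed problem, up to a factor that depends only on the condition number. We verify the assumptions for dense Gaussian couplings in three settings: short independent runs, one trajectory of weakly coupled oscillators, and one trajectory of a strongly coupled system under weak random forcing.

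## 1 INTRODUCTION

Matching methods fit an ODE to an interpolation of its trajectory, and so avoid numerical integration (Varah, 1982). The integral matching paper, cited below as IM, extends this idea to partial observations. It treats the hidden states at collocation nodes as decision variables and alternates between them and the parameters. On Lorenz63, with a quadratic library, it recovers the hidden component up to an affine map, and the coefficients about as accurately as under full observation. IM gives no recovery guarantee for this experiment. We ask whether such recovery can be guaranteed, and in polynomial time, when there are many hidden components.

### 1.1 PROBLEM STATEMENT

The state is $u=(x,z)\in\mathbb R^p\times\mathbb R^k$, with $n=p+k$. Only $x$ is observed. The dynamics are

$$\dot x=F(x,z),\qquad \dot z=G(x,z),\tag{1}$$

where $F$ and $G$ are unknown quadratic polynomials. Throughout, "quadratic" and "cubic" mean of degree at most two and at most three.

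Choose subintervals of one or several trajectories, with interpolation nodes $t=1,\dots,N$ in total. Let $x_t$ be the estimate of the observed state at node $t$, let $z_t$ be the true hidden state, and put $u_t=(x_t,z_t)$. Let $\mathsf D$ be the matrix that differentiates the polynomial interpolant on each subinterval. The observed velocities are $v=\mathsf Dx$, and we define the defects $\xi,\xi'$ by

$$v_t=F(u_t)+\xi_t,\qquad (\mathsf Dz)_t=G(u_t)+\xi'_t.\tag{2}$$

On each subinterval, the integral residuals of IM are fixed linear combinations of these defects. We make no probabilistic assumption on them. The problem is to recover $k$, $(z_t)$, $F$ and $G$ from $(x_t)$.

**Note:** An invertible change $z\mapsto Tz+T'x+z_0$ preserves both the model class and the data, so recovery is only possible up to such a change. Write $\mathbb E$ for the average over nodes. We assume that the empirical covariance of $u$ is invertible and choose coordinates in which

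$$\mathbb Eu=0,\qquad \mathbb Euu^\top=I.\tag{3}$$

For $x$ this is a preprocessing step. For $z$ it is one of the changes above.

### 1.2 CONTRIBUTIONS

1. **Global recovery in polynomial time:** Under the conditioning assumptions of Section 2.1, and for small defects, one singular value decomposition and logarithmically many semidefinite programs recover the hidden states and the vector field (Theorem 3.1).

2. **Accuracy of the fully observed case:** Under the same assumptions, the error on $F$ is at most the size of the defect times a power of the condition number. There is no other dependence on the dimension.

3. **Linearly many hidden components:** For dense Gaussian couplings the assumptions hold with $k\le c_0p$, for a constant $c_0>0$, in the three settings of Section 4. Polynomially many noisy samples then suffice (Corollary 4.2).

**Plan:** Section 2 reviews earlier work and states the assumptions. Section 3 gives the algorithm and its guarantee, Section 4 gives examples, and Section 5 discusses limitations.

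## 2 BACKGROUND AND RELATED WORK

**Nonconvex fitting:** Under full observation, a polynomial library gives a linear regression (Brunton et al., 2016). With hidden components, the usual methods optimize jointly over states and parameters (Ramsay et al., 2007; Ribera et al., 2022; IM) or train a state encoder (Lu et al., 2022). Local minima are a practical obstacle: Stepaniants et al. (2023) use about 20,000 random starts for a two-dimensional system. Differential elimination avoids the hidden states (Dong et al., 2023), but the general bounds on the size of its output are exponential in their number.

**Global guarantees:** Linear systems with hidden states can be identified by spectral methods (Ho and Kalman, 1966; Bakshi et al., 2023). Sattar et al. (2025) treat systems that are bilinear in the state and a known random input. The closest nonlinear result is that of Chen et al. (2022). They learn smoothed quadratic maps of a Gaussian or rotation-invariant latent vector of dimension $\tilde O(\sqrt p)$. We allow latent dimension proportional to $p$, an unknown distribution and dependent samples. We rely on interactions with observed coordinates, which their model lacks, so neither result contains the other. We know of no published global polynomial-time guarantee for dense nonlinear autonomous ODEs with linearly many hidden components.

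**Borrowed techniques:** Spectral initialization followed by alternating minimization comes from low-rank recovery (Jain et al., 2013; Nayer and Vaswani, 2023). Our spectral gap is analogous to that of approximate factor models (Chamberlain and Rothschild, 1983). We lift $zz^\top$ to a matrix variable as in Candès et al. (2013). Imposing moment bounds on unknown samples follows Hopkins and Li (2018) and Kothari et al. (2018). Bounding polynomials through their mean derivatives is in the spirit of Adamczak and Wolff (2015).

### 2.1 NOTATION AND CONDITIONING ASSUMPTIONS

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for operator norms. For arrays indexed by nodes, $\langle q,q'\rangle=\mathbb E\,q_t^\top q_t'$, $\|q\|^2=\langle q,q\rangle$ and $\operatorname{sd}(q)=\|q-\mathbb Eq\|$. The projection $\Pi_d$ subtracts the least squares fit by polynomials of degree at most $d$ in $x$. In particular, $\Pi_0$ subtracts the mean.

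Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with expectation $E_\gamma$, $L^2$ norm $\|\cdot\|_\gamma$ and standard deviation $\operatorname{sd}_\gamma$. It serves to measure coefficients: $\|P\|_\gamma$ is the Euclidean norm of the Hermite coefficients of $P$. By (3), $\mathbb E$ and $E_\gamma$ agree on quadratics. Put

$$[P]^2=|E_\gamma\nabla_zP|^2+E_\gamma|\nabla^2P|^2,\qquad \Sigma(M)=E_\gamma MM^\top$$

for a polynomial $P$ and an affine matrix-valued function $M$. For vector-valued $P$, squared norms are summed over components.

Decompose

$$F(x,z)=a(x)+B(x)z+C(zz^\top),$$

where $a$ is quadratic, $B$ is affine, and $C$ is linear and vanishes on antisymmetric matrices. Define the $p\times k$ matrix $C_y$ by $C_yy'=C(yy'^\top)$. Set

$$J=\partial_zF=B(x)+2C_z,\qquad \Gamma=\tau^2I+\mathbb E\,J(u_t)J(u_t)^\top,$$

where $\tau\ge0$ is any number for which $\Gamma$ is invertible. We assume the following, with $\kappa,\rho\ge1$.

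- **(H1) Excitation.** For every cubic $P$, $\ \kappa^{-1}\operatorname{sd}_\gamma(P)\le\operatorname{sd}(P(u))\le\kappa\operatorname{sd}_\gamma(P)$.
- **(H2) Leverage.** For every node $t$ and $y\in\mathbb R^k$, $\ |\Gamma^{-1/2}J(u_t)y|\ge\lambda|y|$.
- **(H3) Curvature.** For every node, $|z_t|\le R$. For all $y,y'$, $\ |\Gamma^{-1/2}C(yy'^\top)|\le(\rho/R)|y||y'|$.

Assumption (H1) says that the centered cubic Hermite library has singular values in $[1/\kappa,\kappa]$. It does not require nearly Gaussian data. It follows, for example, from a two-sided Poincaré inequality on cubics (Appendix D).

Assumption (H2) compares the action of $z$ at one node with its average action over all nodes. The leverage $\lambda$ is large when the range of $J(u_t)$ visits many directions. Taking traces gives $\lambda^2\le p/k$, and dense random couplings attain this order.

## 3 ALGORITHM FOR PARTIALLY OBSERVED SYSTEMS

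Algorithm 1 alternates between states and parameters, as in IM. The operator $\mathcal A$ and the convex sets $\mathcal Z$ and $\mathcal F$ are defined in Section 3.1.

---

**Algorithm 1** Lifted Matching

1. **Input:** $(x_t)$, $v=\mathsf Dx$, the constants $\kappa,\rho,R,\tau$, and a defect bound $\eta>0$.
2. Compute $\hat\Gamma=\tau^2I+\mathbb E(\Pi_2v)(\Pi_2v)^\top$ and $\bar v=\hat\Gamma^{-1/2}v$.
3. Let $k$ be the number of singular values of $\mathcal A$ above $10\kappa^2$. Let the columns of $U$ be the corresponding orthonormal left singular vectors, and set $\mathbf B^0=\mathcal A^*U$.
4. Set $w=0$ and $s=4\kappa R$.
5. **While** $s\ge\eta/\rho$:
   - (a) Find any $\zeta\in\mathcal Z(w,s)$.
   - (b) Minimize $\operatorname{sd}(\hat F(\zeta)-\bar v)^2$ over $\hat F\in\mathcal F(\zeta)$. Choose the constant term so that $\mathbb E\hat F(\zeta)=\mathbb E\bar v$.
   - (c) Minimize $\operatorname{sd}(\hat F(\zeta')-\bar v)^2$ over $\zeta'=(\hat z',Y')\in\mathcal Z(w,s)$.
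   - (d) Set $w\leftarrow\hat z'$ and $s\leftarrow s/2$.
6. Fit a quadratic $G_{\rm out}$ by least squares of $\mathsf Dw$ on $(x,w)$.
7. **Return** $w$, $F_{\rm out}=\hat\Gamma^{1/2}\hat F$ and $G_{\rm out}$.

Both minimizations in Line 5 are solved to additive accuracy $\eta^2$.

---

### 3.1 THEORETICAL FOUNDATIONS OF THE ALGORITHM

**The spectral operator.** Let $\mathcal H$ be the space of affine maps $\ell:\mathbb R^p\to\mathbb R^p$, with norm $\|\ell\|=\|\ell(x)\|$. Define $\mathcal A$, from $\mathcal H$ to scalar arrays, by

$$\mathcal A\ell=\Pi_3\big(\ell(x)^\top\bar v\big).$$

We identify an affine $p\times k$ matrix $B(x)$ with the operator $\mathbf B:\mathbb R^k\to\mathcal H$, $y\mapsto B(\cdot)y$. In this way $\mathbf B^0$ defines a matrix $B^0(x)$. Let $\mathsf P$ be the orthogonal projection onto the range of $\mathbf B^0$, and put $\Lambda=100\kappa^4$.

**Lifted states.** A lifted state is an array $\zeta=(\hat z_t,Y_t)_t$ with $V_t:=Y_t-\hat z_t\hat z_t^\top\succeq0$. Let $\mathcal P$ be the space of cubics of degree at most two in $z$. For $P\in\mathcal P$, define the array $P(\zeta)$ by substituting $x_t$ for $x$, $\hat z_t$ for $z$ and $Y_t$ for $zz^\top$. It is affine in $\zeta$. So is

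$$d(\zeta,w)^2=\mathbb E\big(\operatorname{tr}Y_t-2\hat z_t^\top w_t+|w_t|^2\big)=\mathbb E\operatorname{tr}V_t+\|\hat z-w\|^2.$$

The set $\mathcal Z(w,s)$ consists of the lifted states with

$$d(\zeta,w)\le2s,\qquad \Pi_1\hat z=\hat z,\qquad \operatorname{tr}Y_t\le(4\kappa R)^2\ \text{ for all }t,\tag{4a}$$

$$\operatorname{sd}(P(\zeta))\le\Lambda\operatorname{sd}_\gamma(P)\quad\text{for all quadratic }P,\tag{4b}$$

$$\|\Pi_1P(\zeta)\|\le\Lambda[P]\quad\text{for all }P\in\mathcal P.\tag{4c}$$

**Parameters.** The set $\mathcal F(\zeta)$ consists of the quadratic maps $\hat F$, with parts $\hat B,\hat C,\hat J$ as in Section 2.1, such that

$$\mathsf P\hat{\mathbf B}=\mathbf B^0,\qquad \operatorname{sd}_\gamma(\hat F)\le\Lambda(1+\operatorname{sd}\bar v),\tag{5a}$$

$$\Sigma(\hat J)\preceq\Lambda^2I,\qquad \Sigma\big((\hat J-B^0)^\top\big)\preceq\Lambda^2\rho^2I,\tag{5b}$$

$$\|\hat C_{\hat z_t}\|_{\rm op}\le\Lambda\rho,\qquad |\hat C(V_t)|\le\Lambda\rho\sqrt{\operatorname{tr}V_t}\quad\text{for all }t.\tag{5c}$$

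### 3.2 Resolution method and qualitative discussion

**Why the hidden equations come last.** Replace $z$ by $\epsilon z$ and adjust the coefficients. The residuals of the observed equations do not change, while those of the hidden equations are multiplied by $\epsilon$. Without a normalization, the hidden equations therefore contribute nothing to the infimum of a matching loss. We recover $z$ from the observed equations alone. The linear constraints in (4a) and (5a) remove the affine ambiguity.

**Why the moment constraints are needed.** The true states are well conditioned, but an estimate with small relative error need not be. Constraints (4b) and (4c) impose on every iterate the upper bounds that the truth satisfies. Lifting makes them convex. Restoring them in step (a) may enlarge the error by a constant factor, but steps (b) and (c) then reduce it by a factor of order $\rho/\lambda$.

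### 3.3 Theoretical guarantees

We count arithmetic operations on real numbers, and treat an eigendecomposition as a polynomial-time operation.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Put $\bar\kappa=(2\kappa)^c$ and $X^2=1+R^2+\max_t|x_t|^2$. Assume (2), (3), (H1)–(H3) and*

$$\lambda\ge\bar\kappa\rho,\qquad \|\Gamma^{-1/2}\xi\|\le\eta\le\frac1{5\kappa X}.$$

*Then Algorithm 1 finds $k$, and there is a matrix $H$ with $\|H\|_{\rm op}\le2$ and $\|H^{-1}\|_{\rm op}\le3\kappa$ such that:*

*i) the hidden states satisfy*

$$\|w-H^{-1}z\|\le\bar\kappa\,\eta/\lambda;$$

*ii) the observed equations satisfy*

$$\big\|\Gamma^{-1/2}\big(F_{\rm out}(x,H^{-1}z)-F(x,z)\big)\big\|_\gamma\le\bar\kappa\,\eta;$$

*iii) the hidden equations satisfy*

$$\big\|HG_{\rm out}(x,H^{-1}z)-G(x,z)\big\|_\gamma\le\bar\kappa\Big(\|\xi'\|+\big(\|\mathsf D\|_{\rm op}+X\|G\|_\gamma\big)\frac\eta\lambda\Big).$$

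*The loop runs at most $1+\log_2(4\kappa R\rho/\eta)$ times. The total cost is polynomial in $n$, $N$ and $\log\big(\kappa\rho X(1+\operatorname{sd}\bar v)/\eta\big)$.*

For arbitrary defects, the order $\eta$ in ii) cannot be improved even if $z$ is observed, because a constant defect cannot be distinguished from a change in the constant term of $F$. Parts i) and ii) do not use the equation for $\dot z$, so they hold for any hidden dynamics.

Below, $\lesssim$ and $\asymp$ hide factors $(2\kappa)^{c'}$ with $c'$ absolute. The constant $c$ is chosen last. The proof uses three lemmas, proved in Appendices A–C. The last two assume the hypotheses of the theorem.

**Lemma 3.2.** *If $M$ is an affine matrix-valued function with $p$ rows, and $Q:\mathbb R^n\to\mathbb R^p$ is quadratic with Jacobian $DQ$, then*

$$E_\gamma|\nabla^2(M^\top Q)|^2\le9\operatorname{tr}\big(\Sigma(M)\Sigma(DQ)\big).$$

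**Lemma 3.3.** *We have $\Gamma/(4\kappa^2)\preceq\hat\Gamma\preceq4\kappa^2\Gamma$, and Line 3 finds $k$. There is a matrix $H$, with the norm bounds of Theorem 3.1, such that the parts of $F^\star(x,z)=\hat\Gamma^{-1/2}F(x,Hz)$ satisfy*

$$\mathsf P\mathbf B^\star=\mathbf B^0,\qquad \|\mathbf B^\star-\mathbf B^0\|_{\rm op}\le18\kappa^2,\qquad \Sigma(B^\star)\preceq\Sigma(J^\star)\preceq64\kappa^2I,\tag{6}$$

$$|B^\star(x_t)y|\ge\frac{\lambda}{12\kappa^2}|y|,\qquad |C^\star(yy'^\top)|\le\frac{8\kappa\rho}R|y||y'|.\tag{7}$$

Put $z^\star=H^{-1}z$, $u^\star=(x,z^\star)$ and $\zeta^\star=(z^\star_t,z^\star_tz_t^{\star\top})_t$. Then $\bar v=F^\star(u^\star)+\bar\xi$ with $\|\bar\xi\|\le2\kappa\eta$. For any polynomial $Q$, write $\tilde Q(x,z)=Q(x,H^{-1}z)$.

**Lemma 3.4.** *(a) If $\|w-z^\star\|\le s$, then $\zeta^\star\in\mathcal Z(w,s)$, and $F^\star\in\mathcal F(\zeta)$ for every $\zeta\in\mathcal Z(w,s)$.*

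*(b) For quadratic $Q$, $\ \operatorname{sd}(Q(u^\star))\asymp\operatorname{sd}_\gamma(Q)$ and $\|Q(u^\star)\|\asymp\|\tilde Q\|_\gamma$.*

*(c) If $M$ and $Q$ are as in Lemma 3.2, with $\Sigma(M)\preceq\mu^2I$ and $\Sigma(M^\top)\preceq\mu^2I$, then*

$$\operatorname{sd}\big(M(u^\star)^\top\Pi_0Q(u^\star)\big)\lesssim\mu\operatorname{sd}_\gamma(Q),\qquad \big\|\mathbb EM(u^\star)M(u^\star)^\top\big\|_{\rm op}\lesssim\mu^2.$$

*Proof of Theorem 3.1.* We show that $\|w-z^\star\|\le s$ at the start of every round. This holds initially because $|z_t^\star|\le3\kappa R$. Assume it holds in the current round. All three programs are then feasible by Lemma 3.4(a).

**Step 1: expansion.** Let $\zeta$ be any element of $\mathcal Z(w,s)$, and put $\delta=\hat z-z^\star$. The triangle inequality gives

$$\mathbb E\operatorname{tr}V_t+\|\delta\|^2=d(\zeta,z^\star)^2\le9s^2.$$

By (3) and (4a), $\Pi_1\delta=\delta$. Hence $\mathbb E\delta=0$ and $\mathbb EB^\star(x)\delta=0$. At each node,

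$$Y-z^\star z^{\star\top}=V+\hat z\delta^\top+\delta z^{\star\top}.\tag{8}$$

By (7) and (4a), $|C^\star(V_t)|\lesssim(\rho/R)\operatorname{tr}V_t\lesssim\rho\sqrt{\operatorname{tr}V_t}$. The other two terms of (8) contribute $\lesssim\rho|\delta_t|$. Therefore

$$F^\star(\zeta)-\bar v=B^\star(x)\delta+g,\qquad \|g\|\lesssim\rho s+\eta.\tag{9}$$

**Step 2: the parameter error is small on the lifted state.** Now let $\zeta$ and $\hat F$ be the outputs of steps (a) and (b). Put

$$\Delta=\hat F-F^\star,\qquad \theta=\operatorname{sd}_\gamma(\Delta),\qquad \alpha=\operatorname{sd}(\Delta(\zeta)).$$

Write $B^\Delta,C^\Delta,J^\Delta$ for the parts of $\Delta$. Constraint (4b) gives $\alpha\le\Lambda\theta$. Comparing the objective at $\hat F$ with its value at $F^\star$, and using (9), gives

$$\alpha^2\le2\big|\langle\Pi_0\Delta(\zeta),B^\star(x)\delta\rangle\big|+2\alpha\|g\|+\eta^2.\tag{10}$$

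The components of $P=B^{\star\top}\Delta$ belong to $\mathcal P$. By Step 1, the inner product in (10) equals $\langle\Pi_1P(\zeta),\delta\rangle$. By (4c), its absolute value is at most $3\Lambda s[P]$.

We claim that $[P]\lesssim\theta$, although $B^\star$ itself is of size at least $\lambda/(12\kappa^2)$. Constraint (5a) gives $\mathsf P\mathbf B^\Delta=0$, so

$$E_\gamma\partial_zP=(\mathbf B^\star)^*\mathbf B^\Delta=(\mathbf B^\star-\mathbf B^0)^*\mathbf B^\Delta.$$

By (6), this has Frobenius norm at most $18\kappa^2\|B^\Delta\|_\gamma\le18\kappa^2\theta$. Lemma 3.2, (6) and $\operatorname{tr}\Sigma(D\Delta)\le2\theta^2$ give $E_\gamma|\nabla^2P|^2\lesssim\theta^2$. This proves the claim, and (10) becomes

$$\alpha^2\lesssim\theta(\rho s+\eta)+\eta^2.\tag{11}$$

**Step 3: the parameter error is small.** By (8),

$$\Delta(\zeta)=\Delta(u^\star)+M(u^\star)\delta+g',\tag{12}$$

where $M(x,z)=B^\Delta(x)+C^\Delta_z$ and $g'=C^\Delta(V)+C^\Delta_{\hat z}\delta$.

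Both $\hat F$ and $F^\star$ satisfy (5c), so $\|g'\|\lesssim\rho s$. Both satisfy (5b), so $\Sigma(J^\Delta)$ and $\Sigma(J^{\Delta\top})$ are at most $(2\Lambda\rho)^2I$. The same bounds hold for $M$, because the cross terms between $B^\Delta(x)$ and $C^\Delta_z$ vanish under $\gamma$.

Pair (12) with $q=\Pi_0\Delta(u^\star)$. Since $q$ and $\delta$ have mean zero,

$$\|q\|^2\le\|q\|\alpha+\operatorname{sd}\big(M(u^\star)^\top q\big)\|\delta\|+\|q\|\|g'\|.$$

Lemma 3.4(b) and (c) turn this into $\theta\lesssim\alpha+\rho s$. Together with (11), this gives

$$\theta\lesssim\rho s+\eta.\tag{13}$$

By (9) and the choice of constant term, $\mathbb E\Delta(\zeta)=-\mathbb Eg$. By Lemma 3.4(c) and Cauchy–Schwarz, $|\mathbb EM(u^\star)\delta|\lesssim\rho s$. Averaging (12) therefore gives $|\mathbb E\Delta(u^\star)|\lesssim\rho s+\eta$. With (13) and Lemma 3.4(b),

$$\|\tilde\Delta\|_\gamma\lesssim\rho s+\eta.\tag{14}$$

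**Step 4: the state error contracts.** Let $\zeta'$ be the output of step (c), and put $\delta'=\hat z'-z^\star$. Since $\zeta^\star$ is feasible,

$$\operatorname{sd}(\hat F(\zeta')-\bar v)\le\operatorname{sd}(\Delta(u^\star)-\bar\xi)+\eta\lesssim\theta+\eta.$$

Also $\operatorname{sd}(\Delta(\zeta'))\le\Lambda\theta$ by (4b). Applying (9) to $\zeta'$ and using (13), we get $\operatorname{sd}(B^\star(x)\delta')\lesssim\rho s+\eta$. This array has mean zero, so (7) gives

$$\|\delta'\|\lesssim(\rho s+\eta)/\lambda.\tag{15}$$

Inside the loop, $\eta\le\rho s$. For $c$ large enough, $\lambda\ge\bar\kappa\rho$ then implies $\|\delta'\|\le s/2$, which completes the induction.

In the last round, $\rho s<2\eta$. Thus (15) gives i). Inequality (14) and $\hat\Gamma\preceq4\kappa^2\Gamma$ give ii).

**Step 5: the hidden equations.** For quadratic $Q$ and any $u$, we have $|D\tilde Q(u)|^2\le2(1+|u|^2)\|\tilde Q\|_\gamma^2$. Since $|w_t|\le4\kappa R$, the last instance of (15) gives

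$$\|Q(x,w)-Q(u^\star)\|\lesssim X\|\tilde Q\|_\gamma\,\eta/\lambda.\tag{16}$$

We have $X\eta\le1$ and $\lambda\ge\bar\kappa$. For $c$ large enough, (16) and Lemma 3.4(b) therefore imply $\|\tilde Q\|_\gamma\lesssim\|Q(x,w)\|$.

Put $G^\star(x,z)=H^{-1}G(x,Hz)$ and take $Q=G_{\rm out}-G^\star$. By Line 6, $Q(x,w)$ is an orthogonal projection of

$$\mathsf Dw-G^\star(x,w)=\mathsf D(w-z^\star)+H^{-1}\xi'+G^\star(u^\star)-G^\star(x,w).$$

Bounding the right-hand side by (15), and by (16) applied to $G^\star$, gives iii). The running time is established in Appendix C. $\square$

## 4 SYSTEMS WITH LINEARLY MANY HIDDEN COMPONENTS

### 4.1 DENSE RANDOM COUPLINGS

Consider observed equations of the form

$$F(x,z)=a(x)+Lz+\varsigma\Big(\sum_{j=1}^kz_jA_jx+S(zz^\top)\Big),\tag{17}$$

where $S(Y)_i=\sum_{j,l}S_{ijl}(Y_{jl}+Y_{lj})/2$. The entries of the matrices $A_j$ and the numbers $S_{ijl}$ are independent standard Gaussians, $\varsigma>0$, and $L$ is any fixed matrix. The quadratics $a$ and $G$ are arbitrary and may depend on $(A,S)$.

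Call a law $\nu$ on $\mathbb R^n$ **$\kappa_0$-regular** if:

- it has mean zero, identity covariance, and coordinates with twelfth moments at most $\kappa_0$;
- it satisfies (H1), as a statement about $\nu$, with constant $\kappa_0$;
- with probability at least $1-n^{-60}$, $\ p/2\le|x|^2\le2p$ and $|z|^2\le\kappa_0(k+\log n)$.

For $k\le p$ and large $n$, the standard Gaussian is regular with an absolute constant. A product of copies of a compactly supported isotropic law on $\mathbb R$ or $\mathbb R^2$ is regular with a constant independent of $n$, provided no nonzero cubic vanishes on the support of that law (Appendix D).

**Proposition 4.1.** *For every $\kappa_0$ there is $c_0>0$ with the following property. Let $1\le k\le c_0p$ and $m=n^{50}$. Let each of $u^1,\dots,u^m$ have the same $\kappa_0$-regular law and be independent of $(A,S)$. Suppose that the sample mean of each monomial of degree at most six has variance at most $3\kappa_0/m$.*

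*Then, with probability $1-o(1)$ as $n\to\infty$, the following holds for every array made of three nodes within $n^{-50}$ of each $u^i$. After the normalization (3), the array and the field (17) satisfy (H1)–(H3), with $\kappa=2\kappa_0$, $\tau=\varsigma\sqrt{kp}$ and $\lambda\ge\bar\kappa\rho$.*

### 4.2 Learning from noisy samples

Fix $b\ge110$. We consider three settings for (17).

**Short runs.** We have $n^{-b}\le\varsigma\le1$, and the coefficients of $a,L,G$ are at most $n^b$ in absolute value. We observe $n^{50}$ short trajectories. Their initial states are drawn from an unknown $\kappa_0$-regular law, independently of each other and of $(A,S)$.

**One trajectory of weakly coupled oscillators.** Fix a planar quadratic field $\psi$ with a hyperbolic attracting cycle on which no nonzero cubic vanishes. Such fields exist (Appendix E). Normalize the cycle to have period one and isotropic occupation measure. Let $p$ and $k$ be even, and let the $i$th pair of coordinates have uncoupled field $\omega_i\psi$. The frequencies $\omega_i$ are uniform on $[1,2]$ and the initial phases are uniform on the cycle, all independent of each other and of $(A,S)$. Take $\varsigma=n^{-b}$ and $L=0$. Let $a$ and $G$ differ from the uncoupled field by quadratics with coefficients at most $n\varsigma$ in absolute value.

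**One strongly coupled trajectory under weak forcing.** Take the field $f=(F,G)$ of Nosé–Hoover type (Hoover, 1985),

$$F=\sum_jz_jA_jx+S(zz^\top-I),\qquad G_j=\operatorname{tr}A_j-x^\top A_jx-x^\top S(ze_j^\top).$$

We observe $du=(f(u)-\beta u)\,dt+\sqrt{2\beta}\,dW$, where $W$ is a Brownian motion and $u(0)\sim\gamma$, independent of each other and of $(A,S)$. For target accuracy $\varepsilon$, the forcing is $\beta=(\varepsilon/n)^{b'}$, with $b'$ a sufficiently large constant.

**Corollary 4.2.** *In each setting there is $c_0>0$ such that the following holds for $1\le k\le c_0p$ and $0<\varepsilon<1$. Sample $x$ on a sufficiently fine grid, of step $1/\operatorname{poly}(n/\varepsilon)$, with independent centered errors of variance at most one. Suppose that $\kappa_0,b,k$ and $\varsigma$ are known. Then $\operatorname{poly}(n/\varepsilon)$ samples and operations suffice, with probability $1-o(1)$, to recover every coefficient of $(F,G)$ within $\varepsilon$, up to an invertible affine change of hidden variables.*

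The proofs are in Appendices D and E. We have not optimized the exponents.

## 5 LIMITATIONS AND FURTHER WORK

The theorem uses high dimension. It requires $k\le p/\bar\kappa^2$, and large leverage requires each hidden variable to enter many observed equations. It therefore does not cover the Lorenz63 experiment of IM, or sparse lattices such as Lorenz96.

Assumption (H1) requires at least $\binom{n+3}3$ nodes and excludes data lying on a cubic hypersurface. For a single trajectory of a strongly coupled, unforced chaotic system, it remains an assumption. We have not derived it from the equations.

The guarantee concerns Algorithm 1, whose semidefinite programs are large. We make no claim about its practical speed, or about the convergence of plain gradient descent. Our lifting also uses the fact that $F$ has degree two in $z$, and higher degrees need another argument.

## 6 CONCLUSION

For quadratic ODEs, under excitation, leverage and curvature conditions, hidden components can be recovered together with the vector field in polynomial time and without an initial guess. For dense random couplings, their number can grow linearly with the dimension. In this regime, two features of the IM experiment hold provably: the hidden state is found up to an affine map, and the observed equations are found with the accuracy of the fully observed problem, up to a conditioning factor.

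## REFERENCES

- [IM] Anonymous. ODE parameter identification: an integral matching approach. Manuscript.
- R. Adamczak, P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*.
- A. Bakshi, A. Liu, A. Moitra, M. Yau (2023). A new approach to learning linear dynamical systems. *STOC*.
- S. Brunton, J. Proctor, J. N. Kutz (2016). Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*.
- E. Candès, T. Strohmer, V. Voroninski (2013). PhaseLift. *Comm. Pure Appl. Math.*
- G. Chamberlain, M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*.
- S. Chen, J. Li, Y. Li, A. Zhang (2022). Learning polynomial transformations. arXiv:2204.04209.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
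- R. Dong, C. Goodbrake, H. Harrington, G. Pogudin (2023). Differential elimination for dynamical models via projections with applications to structural identifiability. arXiv:2111.00991.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
- B. Ho, R. Kalman (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*.
- W. Hoover (1985). Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A*.
- S. Hopkins, J. Li (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.
- C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu (2005). Accelerating diffusions. *Ann. Appl. Probab.*
- Yu. Ilyashenko, S. Yakovenko (2008). *Lectures on Analytic Differential Equations*.
- P. Jain, P. Netrapalli, S. Sanghavi (2013). Low-rank matrix completion using alternating minimization. *STOC*.
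- P. Kothari, J. Steinhardt, D. Steurer (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- P. Lu, J. Ariño Bernad, M. Soljačić (2022). Discovering sparse interpretable dynamics from partial observations. *Commun. Phys.*
- S. Nayer, N. Vaswani (2023). Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Trans. Inf. Theory*.
- J. Ramsay, G. Hooker, D. Campbell, J. Cao (2007). Parameter estimation for differential equations: a generalized smoothing approach. *JRSS B*.
- H. Ribera, S. Shirman, A. Nguyen, N. Mangan (2022). Model selection of chaotic systems from data with hidden variables using sparse data assimilation. *Chaos*.
- Y. Sattar, Y. Jedra, M. Fazel, S. Dean (2025). Finite sample identification of partially observed bilinear dynamical systems. arXiv:2501.07652.
- G. Stepaniants, A. Hastewell, D. Skinner, J. Totz, J. Dunkel (2023). Discovering dynamics and parameters of nonlinear oscillatory and chaotic systems from partial observations. arXiv:2304.04818.
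- J. Varah (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Stat. Comput.*

SUPPLEMENTARY MATERIALS

## A  POLYNOMIAL NORMS AND PROOF OF LEMMA 3.2

Let $P_i$ be the Hermite component of degree $i$ of a cubic $P$. Then $|E_\gamma\nabla P|=\|P_1\|_\gamma$, and

$$E_\gamma|\nabla P|^2=\sum_ii\|P_i\|_\gamma^2,\qquad E_\gamma|\nabla^2P|^2=2\|P_2\|_\gamma^2+6\|P_3\|_\gamma^2.$$

Hence

$$\operatorname{sd}_\gamma(P)^2\le|E_\gamma\nabla P|^2+E_\gamma|\nabla^2P|^2\le6\operatorname{sd}_\gamma(P)^2.\tag{18}$$

Applying (H1) and (18) to $P-x^\top E_\gamma\nabla_xP$ gives

$$\|\Pi_1P(u)\|\le\kappa[P].\tag{19}$$

For $M=M_0+\sum_iu_iM_i$, we have $\Sigma(M)=M_0M_0^\top+\sum_iM_iM_i^\top$. Consequently, for any linear map $T$,

$$\sum_i\partial_iM\,\partial_iM^\top\preceq\Sigma(M),\qquad \Sigma(M\circ T)\preceq\max(1,\|T\|_{\rm op}^2)\,\Sigma(M).\tag{20}$$

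To prove Lemma 3.2, write

$$\partial_{ij}(M^\top Q)=M^\top\partial_{ij}Q+\partial_iM^\top\partial_jQ+\partial_jM^\top\partial_iQ.$$

In each product, one factor is constant. Summed over $i,j$, the squared $L^2(\gamma)$ norm of the first term is

$$\operatorname{tr}\Big(\Sigma(M)\sum_{i,j}\partial_{ij}Q\,\partial_{ij}Q^\top\Big).$$

For each of the other two terms it is $\operatorname{tr}\big(\sum_i\partial_iM\,\partial_iM^\top\,\Sigma(DQ)\big)$. By (20), applied to $DQ$ and to $M$, each is at most $\operatorname{tr}(\Sigma(M)\Sigma(DQ))$. The triangle inequality finishes the proof. $\square$

## B  PROOF OF LEMMA 3.3

**The weight.** Put $W=B(x)z+C(zz^\top)$ and $B(x)=B_0+\sum_ix_iB_i$. Fix $y\in\mathbb R^p$. We have $\|\Pi_2y^\top F(u)\|=\min_q\operatorname{sd}(y^\top F(u)-q(x))$, the minimum being over quadratics $q$. By (H1), this is within a factor $\kappa$ of the corresponding Gaussian minimum. That minimum is $\operatorname{sd}_\gamma(y^\top W)$, because $W-E_\gamma W$ is orthogonal under $\gamma$ to all functions of $x$.

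Direct calculation gives

$$\operatorname{sd}_\gamma(y^\top W)^2=\sum_{i=0}^p|B_i^\top y|^2+2\sum_j|C_{e_j}^\top y|^2.$$

The same expression with $4$ in place of $2$ is $y^\top\Sigma(J)y$. Also $\Sigma(J)=\mathbb EJJ^\top$ and $\|y^\top\xi\|\le\eta|\Gamma^{1/2}y|$. Therefore

$$\Big(\frac1{\sqrt2\kappa}-\eta\Big)|\Gamma^{1/2}y|\le|\hat\Gamma^{1/2}y|\le(\kappa+\eta)|\Gamma^{1/2}y|.$$

Since $\eta\le1/(5\kappa)$, the comparison between $\hat\Gamma$ and $\Gamma$ follows.

For the rest of this appendix, replace $F$ by $\hat\Gamma^{-1/2}F$. Then

$$\Sigma(B)\preceq\Sigma(J)\preceq4\kappa^2I,\qquad |C(yy'^\top)|\le\frac{2\kappa\rho}R|y||y'|,$$

$$|B(x_t)y|\ge\Big(\frac\lambda{2\kappa}-4\kappa\rho\Big)|y|\ge\frac\lambda{4\kappa}|y|.\tag{21}$$

Moreover, $\Sigma(DW)=\Sigma(J)+\sum_{i\ge1}B_iB_i^\top\preceq8\kappa^2I$.

**The spectral gap.** Define $\mathbf Zy=\Pi_3(y^\top z)$ for $y\in\mathbb R^k$. By (3) and (H1), the singular values of $\mathbf Z$ lie in $[1/\kappa,1]$. We claim that

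$$\mathcal A=\mathbf Z\mathbf B^*+\mathcal E,\qquad \|\mathcal E\|_{\rm op}\le9\kappa^2.\tag{22}$$

For $\ell\in\mathcal H$, put $P=\ell^\top W-z^\top\mathbf B^*\ell$. Since $\Pi_3$ annihilates $\ell^\top a$, we have $\mathcal E\ell=\Pi_3(P(u)+\ell(x)^\top\bar\xi)$. Also

$$E_\gamma\nabla_zP=E_\gamma B^\top\ell-\mathbf B^*\ell=0.$$

By (19) and Lemma 3.2,

$$\|\Pi_3P(u)\|\le\kappa[P]\le3\sqrt8\,\kappa^2\|\ell\|.$$

Finally, $|\ell(x_t)|\le X\|\ell\|$, so $\|\ell(x)^\top\bar\xi\|\le2\kappa\eta X\|\ell\|\le\frac25\|\ell\|$. This proves (22).

By (21) and (22), the $k$th singular value $\sigma$ of $\mathcal A$ satisfies

$$\sigma\ge\frac\lambda{4\kappa^2}-9\kappa^2\ge18\kappa^2.$$

The next singular value is at most $9\kappa^2$. Hence Line 3 finds $k$.

**The change of variables.** Put $O=\mathbf Z^*U$, so that $\mathbf B^0=\mathbf BO+\mathcal E^*U$ and $\|O\|_{\rm op}\le1$. For a unit vector $y$, we can write $Uy=\mathcal A\ell$ with $\|\ell\|\le1/\sigma$. By (22), the unit vector $Uy$ is within $1/2$ of the range of $\mathbf Z$. Thus $|Oy|\ge1/(2\kappa)$.

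The least singular value of $\mathbf B^0$ is $\sigma$, so $\mathsf P\mathcal E^*U=\mathbf B^0T$ for a matrix $T$ with $\|T\|_{\rm op}\le1/2$. Set $H=O(I-T)^{-1}$. Then $\|H\|_{\rm op}\le2$, $\|H^{-1}\|_{\rm op}\le3\kappa$, and

$$\mathsf P\mathbf BH=\mathbf B^0,\qquad (I-\mathsf P)\mathbf BH=-(I-\mathsf P)\mathcal E^*U(I-T)^{-1}.$$

Since $B^\star=BH$, these give the first two claims in (6). The remaining claims follow from (20) and the bounds in and above (21), because $J^\star(x,z)=J(x,Hz)H$ and $C^\star(Y)=C(HYH^\top)$. $\square$

## C  PROOF OF LEMMA 3.4 AND OF THE RUNNING TIME

**Part (b).** For quadratic $Q$, $\operatorname{sd}_\gamma(Q)^2=|DQ(0)|^2+\frac12|\nabla^2Q|^2$. The bounds on $H$ and (H1) give

$$\frac1{4\kappa}\operatorname{sd}_\gamma(Q)\le\operatorname{sd}(Q(u^\star))\le9\kappa^3\operatorname{sd}_\gamma(Q).\tag{23}$$

The second claim follows from (H1), since $Q(u^\star)=\tilde Q(u)$ has mean $E_\gamma\tilde Q$.

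**Part (c).** By (20), $\Sigma(\tilde M)$ and $\Sigma(\tilde M^\top)$ are at most $9\kappa^2\mu^2I$. This proves the second bound, since $\mathbb EM(u^\star)M(u^\star)^\top=\Sigma(\tilde M)$.

For the first bound, subtract a constant so that $E_\gamma\tilde Q=0$. The array to be bounded is then $P(u)$, with $P=\tilde M^\top\tilde Q$. Since $\partial_i\tilde M$ is constant,

$$|E_\gamma\partial_iP|=|E_\gamma\tilde M^\top\partial_i\tilde Q|\le3\kappa\mu\|\partial_i\tilde Q\|_\gamma.$$

Lemma 3.2 gives $E_\gamma|\nabla^2P|^2\le81\kappa^2\mu^2\|D\tilde Q\|_\gamma^2$. Since $\|D\tilde Q\|_\gamma\lesssim\operatorname{sd}_\gamma(Q)$, the claim follows from (18) and (H1).

**Part (a).** The state $\zeta^\star$ satisfies (4a) by (3) and (H3), and (4b) by (23). If $P\in\mathcal P$, then $\nabla_zP$ is affine in $z$, so $E_\gamma\nabla_z\tilde P=H^{-\top}E_\gamma\nabla_zP$. Also $E_\gamma|\nabla^2P|^2=|\nabla^2P(0)|^2+|\nabla^3P|^2$. Hence $[\tilde P]\le27\kappa^3[P]$, and (19) gives (4c) with constant $27\kappa^4$.

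The field $F^\star$ satisfies (5a) by (6) and (23), and the first part of (5b) by (6). Since $R^2\ge\mathbb E|z|^2=k$, (6) and (7) give

$$\Sigma\big((J^\star-B^0)^\top\big)=\Sigma\big((B^\star-B^0)^\top\big)+4\sum_jC_{e_j}^{\star\top}C_{e_j}^\star\preceq(324\kappa^4+256\kappa^2\rho^2)I.$$

Finally, (7) and (4a) give (5c) with $32\kappa^2$ in place of $\Lambda$. $\square$

**Running time.** In each of (4b) and (4c), the left side vanishes whenever the right side does. Each constraint is therefore an operator norm bound on a matrix of polynomial size that is affine in $\zeta$. The other constraints are also semidefinite representable.

The proof above shows that the truth satisfies every inequality involving $\Lambda$ with $\Lambda/2$ in its place. Adding $\min(1,s^2)I/k$ to each $Y_t$ in $\zeta^\star$ leaves the left sides of (4b) and (4c) unchanged and makes the remaining inequalities strict. Also, a change $C'$ in $\hat C$ changes $|\hat C(V_t)|$ by at most $4\kappa R|C'|\sqrt{\operatorname{tr}V_t}$.

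It follows that, within its linear equality constraints, each feasible set contains a ball of radius at least $\min(1,s^2)/\operatorname{poly}(n,N,\kappa,X)$. The sets are bounded by (4a) and (5a), once we omit the constant term of $\hat F$, which does not affect the objective.

The ellipsoid method returns a feasible point with objective within $\eta^2$ of the optimum. Its cost is polynomial in the size of the program and in the logarithms of the inner and outer radii, the range of the objective and $1/\eta$ (Grötschel et al., 1988). Since $s\ge\eta/\rho$, the stated cost follows. $\square$

## D  REGULAR LAWS AND PROOF OF PROPOSITION 4.1

In this appendix, implicit constants do not depend on the dimensions.

**Poincaré inequalities imply (H1).** Suppose that an isotropic law satisfies $\operatorname{Var}P\asymp E|\nabla P|^2$ for all cubics. Applying this to $P$ and then to its partial derivatives gives

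$$\operatorname{Var}P\asymp|E\nabla P|^2+E|\nabla^2P|^2.$$

The right side involves only moments of order at most two, so it equals its Gaussian value. Now (18) gives (H1).

**Product laws.** On a single factor, $\operatorname{Var}P$ and $E|\nabla P|^2$ are positive definite forms on cubics modulo constants, so they are comparable. Let $\operatorname{Var}_i$ denote variance in the $i$th factor. A cubic monomial involves at most three factors, so the Hoeffding decomposition gives

$$\operatorname{Var}P\le\sum_iE\operatorname{Var}_iP\le3\operatorname{Var}P.$$

The two-sided Poincaré inequality therefore passes to the product. The other regularity conditions follow from boundedness and Hoeffding's inequality.

**Proof of Proposition 4.1: excitation.** By Chebyshev's inequality and a union bound, with probability $1-O(n^{-4})$ all sample moments of degree at most six are within $n^{-20}$ of their expectations. With probability at least $1-n^{-10}$, all the $u^i$ also satisfy the norm bounds in the definition of regularity.

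The nodes then have norm $O(\sqrt n)$ and moments within $O(n^{-20})$ of those of $\nu$. The normalizing map is within $O(n^{-19})$ of the identity. After normalization, the moments are thus within $O(n^{-16})$ of those of $\nu$. There are $O(n^3)$ nonconstant Hermite polynomials of degree at most three, so their covariance matrix is within $O(n^{-13})$ of its population value in operator norm. This proves (H1) with $\kappa=2\kappa_0$, and we may take $R^2=2\kappa_0(k+\log n)$.

Normalization changes $\lambda$ and $\rho$ by bounded factors, so we estimate them in the original coordinates. Dividing $F$ and $\tau$ by $\varsigma$, we may assume $\varsigma=1$.

**Curvature.** The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+r$ of $\sqrt{n_1}$ with probability at least $1-2e^{-r^2/2}$ (Davidson and Szarek, 2001). Apply this to $[A_1\cdots A_k]$ and to the $p\times k^2$ matrix $(S_{ijl})$. With probability $1-e^{-\Omega(p)}$, we get $\Sigma(J-L)\preceq O(kp)I$, and hence

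$$kp\,I\preceq\Gamma\preceq2LL^\top+O(kp)I.\tag{24}$$

A union bound over $1/4$-nets of three unit spheres gives $|S(yy'^\top)|=O(\sqrt p)|y||y'|$ with the same probability. Thus (H3) holds with $\rho=O(R/\sqrt k)$.

**Leverage.** Condition on $u^i=(x^i,z^i)$ and $S$. Let $\mathsf Q$ be the projection onto the orthogonal complement of the ranges of $L$ and $S_{z^i}$. Its rank is at least $p-2k$. On its range,

$$\mathsf QJ(u^i)=\mathsf Q[A_1x^i\ \cdots\ A_kx^i]$$

is $|x^i|$ times a standard Gaussian matrix. For small $c_0$, its least singular value is at least $p/3$ with probability $1-e^{-\Omega(p)}$. A union bound covers all $i$. Since $J$ is $O(\sqrt{kp})$-Lipschitz in operator norm, the lower bound $p/4$ holds at the nearby nodes.

For such a node, put $y'=\mathsf QJy$. Since $L^\top y'=0$, (24) gives

$$|y'|^2=y'^\top Jy\le|\Gamma^{1/2}y'|\,|\Gamma^{-1/2}Jy|\le O(\sqrt{kp})\,|y'|\,|\Gamma^{-1/2}Jy|.$$

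Thus $\lambda=\Omega(\sqrt{p/k})$ and $\lambda/\rho=\Omega(\sqrt p/R)$. This exceeds $\bar\kappa$ when $c_0$ is small and $n$ is large. $\square$

## E  PROOF OF COROLLARY 4.2

In each setting we first find $m=n^{50}$ starting times at which the state is within $n^{-50}/2$ of points $u^i$ satisfying the hypotheses of Proposition 4.1.

**Short runs.** Take the initial states. Independence and the twelfth moment bound give the variance condition.

**Oscillators.** Planar quadratic fields with a hyperbolic attracting cycle form a nonempty open set. A generic planar quadratic field has no invariant algebraic curve in the finite plane (Ilyashenko and Yakovenko, 2008, §25). If a nonzero cubic vanished on a cycle, the Zariski closure of the cycle would be such a curve. Hence $\psi$ exists.

Let $u^i$ be the state of the uncoupled system at the integer time $i$. The phase vectors $\phi+i\omega$ modulo one are uniform and pairwise independent. So the $u^i$ are pairwise independent with a regular product law, and the variance condition holds.

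With probability $1-o(1)$, all entries of $A$ and $S$ are at most $n$ in absolute value. While the oscillators stay near their cycles, each then feels a coupling force $O(n^3\varsigma)$. Near a hyperbolic attracting cycle there is a smooth asymptotic phase, which advances at constant speed, and a transverse coordinate, which contracts. The force therefore produces a transverse error $O(n^3\varsigma)$, and a phase error $O(n^3\varsigma T)$ by time $T$. Up to time $m+1$, the total is $O(n^{53-b})$ per oscillator, as required.

**Weak forcing.** Direct calculation gives

$$\operatorname{div}f=u^\top f(u)=\sum_jz_j\operatorname{tr}A_j-x^\top S(I).$$

Since $u^\top f(u)$ is linear, the process does not explode. Since $\operatorname{div}(\gamma f)=0$, the measure $\gamma$ is stationary for every $(A,S)$, and $f\cdot\nabla$ is antisymmetric in $L^2(\gamma)$.

For centered $\varphi$, the semigroup $\mathcal T_r$ of the process therefore satisfies the standard estimate (see Hwang et al., 2005)

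$$\frac d{dr}\|\mathcal T_r\varphi\|_\gamma^2\le-2\beta\|\nabla\mathcal T_r\varphi\|_\gamma^2\le-2\beta\|\mathcal T_r\varphi\|_\gamma^2.$$

Take $u^i=u(i/\beta)$. Each has law $\gamma$ and is independent of $(A,S)$. Correlations are at most $e^{-|i-j|}$, and $\sum_{j\in\mathbb Z}e^{-|j|}<3$ gives the variance condition.

**From samples to coefficients.** At each starting time, use a subinterval of length $h$ with three equally spaced nodes. Estimate each observed node value by averaging the samples of that subinterval within time $h^3$ of the node.

With probability $1-o(1)$, the starting states and all coefficients are bounded by $\operatorname{poly}(n)$. For $h\le1/\operatorname{poly}(n)$, the ODE solutions from these states, and their first three derivatives, are bounded by $\operatorname{poly}(n)$ on the subintervals. In the forced setting, Grönwall's inequality shows that, with probability $1-o(1)$, the path stays within $\operatorname{poly}(n)\sqrt\beta$ of these solutions. We choose $b'$ so that $\beta\le h^6$.

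For a grid step $h^9/\operatorname{poly}(n)$, Chebyshev's inequality now shows that all node values are within $\operatorname{poly}(n)h^3$ of the ODE solutions, with probability $1-o(1)$. The matrix $\mathsf D$ is exact on quadratics in time and has norm $O(1/h)$. Both defects in (2) are therefore at most $\operatorname{poly}(n)h^2$. Since $\Gamma\succeq\varsigma^2I$, we may take $\eta=\operatorname{poly}(n)h^2$.

Choose $h=\varepsilon/\operatorname{poly}(n)$ small enough that the nodes are within $n^{-50}$ of the $u^i$ and $\eta\le1/(5\kappa X)$. Proposition 4.1 and Theorem 3.1 then bound the errors on $F$ and $G$ by $\operatorname{poly}(n)h$. Undoing the normalization of $x$ and passing to the monomial basis cost another polynomial factor. A sufficiently small choice of $h=\varepsilon/\operatorname{poly}(n)$ gives the result. $\square$
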